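\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\Rpl}{R^{\mathrm{pl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Plug-in control and the optimal cost of learning the Jacobian\\ in linear Gaussian stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Tai and E derived an optimal feedback law for the learning rate and proposed to estimate its coefficients by regression along the trajectory. We determine how far this design can be improved for affine fields with Gaussian noise and a conjugate Gaussian prior, with no symmetry imposed on the Jacobian. The cost is the accumulated mean square of the field at the points visited. We give a formula for the optimal cost over all algorithms, with an explicit error bound for every dimension $d$ and horizon $T$. The relative error vanishes, uniformly in the prior, when $T$ grows faster than every power of $2d$. The formula has a phase transition in the prior uncertainty, and it describes the whole crossover at horizons exponential in $d$. In continuous time it is attained by the plug-in law, with no deliberate exploration. In fixed dimension this law is optimal up to an additive $o(1)$. A discrete algorithm attains the formula when the initial signal-to-noise ratio is sufficiently small.
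\end{abstract}

\section{Introduction}
Stochastic approximation algorithms look for a solution of
\[
F(x)=0,\qquad x\in\R^d,
\]
from noisy evaluations of $F$. Stochastic gradient descent (SGD) is the case $F=\nabla f$. Li, Tai and E~\cite{LTE} replaced SGD by a stochastic modified equation (SME) and treated the learning rate as a control. Take $f(x)=\frac12a(x-b)^2$ with $a>0$, noise variance $\Sigma$ and learning rate $\eta u_t$, $u_t\in[0,1]$. Their optimal control is
\begin{equation}\label{eq:lte}
u_t^*=\min\Big(1,\frac{2\,\E f(X_t)}{\eta\Sigma}\Big).
\end{equation}
Under this law, $k$ iterations after the learning rate starts to fall, one has $\E f'(X)^2/\Sigma=a\eta/(1+a\eta k)$. The area under this learning curve over $n$ iterations is $\log(1+a\eta n)$.

The law~\eqref{eq:lte} depends on the unknown objective. The cSGD algorithm of~\cite{LTE} therefore regresses the observed gradients on the iterates and plugs in the fitted coefficients. There is a reason to doubt that this is the best one can do. An algorithm that converges quickly visits points that are close together, and such points are a poor design for a regression. It might pay to move away from the estimated root in order to learn the slope. Choosing these moves is a dual control problem~\cite{Feldbaum}. Its state is the whole posterior, which has order $d^2$ coordinates.

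In this work we solve this problem, up to explicit logarithmic errors, for affine fields with Gaussian noise and a conjugate Gaussian prior. Up to these errors, the smallest achievable area $R$ by the normalized time $T$ is given by
\[
\int_0^{R/d}\big(1-\tr(M_0+sI)^{-1}\big)_+\,ds=\log(1+T),
\]
where $M_0$ is the prior signal-to-noise matrix of the Jacobian. The lower bound holds for all algorithms, whatever momentum, preconditioning, randomization or memory they use. The upper bound is attained by a matrix version of~\eqref{eq:lte}, without the cap at $1$, whose coefficients come from regression on the whole history. The classical theory~\cite{LR79,Wei87} fixes $d$ and gives $R\sim d\log T$, as if the Jacobian were known. For the priors of Sec.~\ref{sec:family}, our formula shows that this requires $\log T\gg d$.

In one dimension, and hence for diagonal quadratics, our problem is the gradient problem of~\cite{LTE} with unknown coefficients. For $d>1$ the prior is on general matrices, as in Robbins--Monro root finding. Sec.~\ref{sec:grad} realizes this case by strongly convex quadratics on $\R^{2d}$ with very anisotropic noise. We do not treat Gaussian priors on symmetric matrices.

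\paragraph{Notation.}
A vector in $\R^{d+1}$ is written $\zeta=(\zeta_{(0)},\zeta')$ with $\zeta'\in\R^d$, and $A_{(00)}$ is the top left entry of a matrix. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letter $G$ denotes a matrix of independent standard normal entries, whose size is given by the context.

\section{The Control Problem with Unknown Jacobian}
Let $F(x)=c+Hx$. We measure time in iterations and $F$ in units of the noise. An algorithm chooses points $X_t$ and observes
\begin{equation}\label{eq:obs}
dY_t=F(X_t)\,dt+dW_t,\qquad Y_0=0,
\end{equation}
where $W$ is a Brownian motion in $\R^d$. The first order SME with a controlled learning rate is the choice $dX_t=-\eta u_t\,dY_t$. A discrete algorithm with Gaussian noise holds $X_t$ constant during each iteration.

The prior is $c\sim\mathcal N(0,h^2I)$ and, independently, $H=\bar H+G\Gamma$. The number $h>0$ and the invertible matrices $\bar H,\Gamma$ are known. Thus $h$ is the signal-to-noise ratio of one evaluation at the origin; for the learning curve above, $h^2=a\eta$. The substitution $(t,x,F,Y)\mapsto(h^2t,\Gamma x/h,F/h,hY)$ preserves~\eqref{eq:obs} and $\int|F|^2dt$. We may therefore work with the normalized model
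\begin{equation}\label{eq:model}
F(x)=\Theta\binom{1}{x},\qquad \Theta=[\,c,\ H\,]=[\,0,\ D\,]+G,\qquad D=\bar H\Gamma^{-1},
\end{equation}
in which $n$ iterations take time $T=nh^2$. The cost is
\[
R_T=\E\int_0^T|F(X_t)|^2\,dt ,
\]
where the expectation includes the prior. With $z_t=(1,X_t)$, the regression of the observations on the trajectory is
\begin{equation}\label{eq:reg}
A_t=I+\int_0^tz_sz_s^\top ds,\qquad
\hT_t=[\,\hat c_t,\ \hH_t\,]=\Big([\,0,\ D\,]+\int_0^tdY_s\,z_s^\top\Big)A_t^{-1}.
\end{equation}

\begin{definition}\label{def:policy}
A \emph{policy} consists of a filtration $(\cF_t)$, a progressively measurable process $X$ with locally square integrable paths, and an adapted process $Y$, such that:
\begin{enumerate}[(i)]
\item equation~\eqref{eq:obs} holds, with $W$ a Brownian motion for $\cF_t\vee\sigma(\Theta)$;
\item given $\cF_t$, the matrix $\Theta$ has the law of $\hT_t+GA_t^{-1/2}$.
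\end{enumerate}
It is a \emph{plug-in policy} if, almost surely, $\hT_tz_t=0$ for almost every $t$.
\end{definition}

Condition (ii) is Bayes' formula. It says that the policy learns about $\Theta$ only through~\eqref{eq:obs}. It holds when $X_t$ is a function of the past observations and an independent seed, so every discrete algorithm is a policy. A plug-in policy stays at the root of the fitted field.

Set $M_0=DD^\top$, $L=\log(1+T)$ and
\begin{equation}\label{eq:Phi}
\Phi(U)=\int_0^U\big(1-\tr(M_0+sI)^{-1}\big)_+\,ds .
\end{equation}
The function $\Phi$ is convex, nondecreasing and $1$-Lipschitz, with $\Phi(0)=0$ and $\Phi(U)\ge U/2-d$. Hence $\Phi(U^*)=L$ has a unique solution, and $L\le U^*\le2(d+L)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model} with any $d\ge1$, $T>0$ and invertible $D$. Let $\Lambda=16\log(5(d+L))$.
\begin{enumerate}[(i)]
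\item Every policy satisfies $\Phi(R_T/d)\ge L-\Lambda$.
\item There is a plug-in policy, which does not depend on $T$, whose cost satisfies $\Phi(\Rpl_T/d)\le L+\Lambda$.
\end{enumerate}
In particular, the infimum $R_T^*$ of the cost over all policies satisfies
\begin{equation}\label{eq:ratio}
\Big(1-\frac\Lambda L\Big)\,d\,U^*\ \le\ R_T^*\ \le\ \Rpl_T\ \le\ \Big(1+\frac\Lambda L\Big)\,d\,U^* .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. The error $\Lambda$ does not depend on the prior, and $\Lambda/L\to0$ whenever $L/\log(2d)\to\infty$. From now on, ``the plug-in policy'' means the one in (ii).

\section{The Cost of Learning}
\subsection{A Solvable Family}\label{sec:family}
If $H$ is known, the posterior covariance of $c$ is $I/(1+t)$ under every policy, and the optimal cost is $dL$. This is $d$ copies of the area obtained from~\eqref{eq:lte}. Now suppose that, in the original units, $H=I+\varepsilon G/\sqrt d$. Then $M_0=(d/\varepsilon^2)I$, and integrating~\eqref{eq:Phi} gives $\Phi(dr)=d\,\Phi_\varepsilon(r)$ with
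\[
\Phi_\varepsilon(r)=
\begin{cases}
r-\log(1+\varepsilon^2r), & \varepsilon\le1,\\
y-\log(1+y),\quad y=(r-1+\varepsilon^{-2})_+, & \varepsilon>1.
\end{cases}
\]
We insert this in~\eqref{eq:ratio}. For $L\ll d$ we also expand $\Phi_\varepsilon$ at its largest zero.

\begin{corollary}\label{cor:family}
For this prior, fix $\varepsilon>0$ and let $d\to\infty$. If $L/d\to\tau\in(0,\infty)$, then $R_T^*/d^2$ converges to the solution $r$ of $\Phi_\varepsilon(r)=\tau$. If $\log d\ll L\ll d$, then
\[
R_T^*\sim
\begin{cases}
dL/(1-\varepsilon^2), & \varepsilon<1,\\
d^{3/2}\sqrt{2L}, & \varepsilon=1,\\
(1-\varepsilon^{-2})\,d^2, & \varepsilon>1.
\end{cases}
\]
\end{corollary}

For $\varepsilon<1$, not knowing the Jacobian multiplies the area by a constant. For $\varepsilon>1$, every algorithm pays an entry cost of order $d^2$. The transition occurs where the disc filled by the eigenvalues of $H$ reaches the origin. Since $\Phi_\varepsilon(r)<r$ for $r>0$, the loss relative to a known Jacobian is still of leading order at every horizon $T=e^{\tau d}$.

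\subsection{Why Exploration Does Not Help}
Let $p_t=\hT_tz_t$ be the predicted value of the field at $X_t$, and put
\[
\ell_t=z_t^\top A_t^{-1}z_t,\qquad J_t=\log\det A_t=\int_0^t\ell_s\,ds,\qquad K_T=\E\int_0^T|p_t|^2dt .
\]
By Def.~\ref{def:policy}, $\E[\,|F(X_t)|^2\mid\cF_t]=d\,\ell_t+|p_t|^2$. Therefore
\begin{equation}\label{eq:split}
R_T=d\,\E J_T+K_T .
\end{equation}
The first term measures the information collected. The second is the direct cost of leaving the fitted root. A plug-in policy has $K_T=0$, but another policy might still reach the same accuracy with less information. To rule this out, consider
\[
\Delta(A)=\frac{\det(\Theta A\Theta^\top)}{\det A},\qquad \Delta_t=\Delta(A_t).
\]
If $b$ is the true root and $\beta=(1,b)$, then $\Delta_t=(\det H)^2\,\beta^\top A_t^{-1}\beta$ (Lemma~\ref{lem:schur}). Up to a factor that no policy can affect, $\Delta_t$ is the squared standard error of the regression at $b$. For $M\succeq0$ define
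\[
Z(M)=(2\pi)^{-d/2}\int_{|w|<1}\frac{e^{-w^\top Mw/2}}{\sqrt{1-|w|^2}}\,dw .
\]

\begin{proposition}\label{prop:exact}
For every policy, every $U\ge0$ and every stopping time $\tau$ with $J_\tau\le U$,
\[
\E\,\Delta_\tau^{-1/2}\le e^{U/2}Z(M_0+UI).
\]
Equality holds for a plug-in policy stopped when $J_\tau=U$.
\end{proposition}

This inequality has no error term. It rests on the fact that the matrix $M_t=\hT_tA_t\hT_t^\top$ has the form $M_0+J_tI+Q_t$, where $Q_t=0$ for a plug-in policy. For any policy, $\exp(-w^\top Q_tw/2)$ is a supermartingale whenever $|w|\le1$, and these are exactly the vectors that enter $Z$. Details are in App.~\ref{app:reg}--\ref{app:main}.

\section{Adaptive Algorithms}
\subsection{The Plug-in Feedback Law}
While $\hH_t$ is invertible, It\^o's formula applied to $\hT_tz_t=0$ gives
\begin{equation}\label{eq:law}
dX_t=-\ell_t\hH_t^{-1}\Big(dY_t-\hH_t^{-\top}(A_t^{-1}z_t)'\,dt\Big).
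\end{equation}
This is an SME with matrix learning rate $\ell_t\hH_t^{-1}$, together with an It\^o correction from the regression. In one dimension $\ell_t=\E[f'(X_t)^2\mid\cF_t]$. Since $2f=(f')^2/a$, the gain $\ell_t/\hat a_t$ is the uncapped law~\eqref{eq:lte} with estimated coefficients. In fixed dimension this law is optimal in a stronger sense than~\eqref{eq:ratio}.

\begin{theorem}\label{thm:fixed}
Fix $d$ and an invertible $D$, and let $\lambda=\E\log\big[(\det(D+G))^2\big]$. As $T\to\infty$,
\[
\Rpl_T=d\,(L+d\log L-\lambda)+o(1).
\]
Moreover, there are numbers $\delta_T\to0$ such that every policy satisfies
\[
R_T\ge\Rpl_T+(1-\delta_T)K_T-\delta_T .
\]
\end{theorem}

The proof is in App.~\ref{app:fixed}. It follows that $\Rpl_T-R_T^*\to0$. A fixed policy that is not a plug-in policy has $K_\infty>0$, and so it costs strictly more at all large horizons.

\begin{remark}
The theorems concern~\eqref{eq:law}. They do not analyze cSGD as implemented in~\cite{LTE}, which caps the learning rate and forgets old observations at an exponential rate. The lower bounds do apply to it.
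\end{remark}

\subsection{A Discrete Algorithm}
The fitted root passes through infinity when $\hH_t$ becomes singular, so~\eqref{eq:law} should not be discretized directly. Alg.~\ref{alg:disc} works instead with a null vector $\zeta$ of $\hT$. In each round it combines several evaluations into one noisy observation of $\Theta\zeta$. In the units of~\eqref{eq:model}, an evaluation at $x$ takes time $h^2$, costs $h^2|F(x)|^2$ and returns $hF(x)+\xi$ with $\xi\sim\mathcal N(0,I)$.

\begin{algorithm}[ht]
\caption{Discrete plug-in control}\label{alg:disc}
\begin{algorithmic}
\STATE Initialize $A=I$ and $\hT=[\,0,\ D\,]$
\WHILE{evaluations remain}
\STATE Choose $\zeta$ with $\hT\zeta=0$ and $\zeta^\top A^{-1}\zeta=h$, and set $k=\lfloor\zeta_{(0)}^2/h^2\rfloor+2$
\STATE Choose a unit vector $\alpha\in\R^k$ with $h\sum_i\alpha_i=\zeta_{(0)}$
\STATE Evaluate at $x_i=\alpha_i\zeta'/h$ for $i=1,\dots,k$, and call the replies $g_i$
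\STATE Set $y=\sum_i\alpha_ig_i$, then $A\leftarrow A+\zeta\zeta^\top$, then $\hT\leftarrow\hT+y\,\zeta^\top A^{-1}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The vector $\alpha$ exists because $k\ge2$ and $\zeta_{(0)}^2\le kh^2$. Both choices are made by fixed measurable functions of $(\hT,A)$.

\begin{theorem}\label{thm:disc}
In the setting of Thm.~\ref{thm:main}, let $T=nh^2$ and suppose that $h(d+L)<L$. The first $n$ evaluations of Alg.~\ref{alg:disc} have cost
\[
R_T\le\frac{(1+8h)(L+\Lambda)}{L-h(d+L)}\;d\,U^* .
\]
Hence the optimal cost of discrete algorithms is $(1+o(1))\,d\,U^*$ if $L/\log(2d)\to\infty$ and $h(1+d/L)\to0$.
\end{theorem}

The proof is in App.~\ref{app:disc}. At exponential horizons the last condition is just $h\to0$. With $h^2=a\eta$, this is the small learning rate limit in which the SME is derived.

\subsection{Application to Gradient Fields}\label{sec:grad}
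Suppose that $f$ is a diagonal quadratic, as assumed locally in~\cite{LTE}, with independent priors and noises in the coordinates. Then the posterior factorizes, and a policy for $f$ is a policy for each coordinate. The costs add, so Thm.~\ref{thm:fixed} shows that the coordinate-wise plug-in law is optimal up to $o(1)$. Since a Gaussian prior allows negative curvature, the cost here measures stationarity.

The full matrix problem also occurs inside convex optimization. In the original units, let $R^{\rm disc}_n$ be the optimal value of $\E\sum_{k<n}|F(x_k)|^2$ over discrete algorithms. For $\delta>0$ define
\[
f(x,y)=\tfrac12|F(x)|^2+\tfrac12|y+\delta F(x)|^2,\qquad(x,y)\in\R^{2d}.
\]
Almost surely this is a strongly convex quadratic with minimum $0$.

\begin{proposition}\label{prop:embed}
Suppose that gradients of $f$ are observed with independent Gaussian errors of covariance $\diag(\sigma^2I,\delta^2I)$. Let $V_\sigma$ be the infimum of $\E\sum_{k<n}2f(x_k,y_k)$ over all algorithms, where $(x_k,y_k)$ are the query points. For fixed $n$, $\delta$ and prior,
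\[
R_n^{\rm disc}\le\liminf_{\sigma\to\infty}V_\sigma\le\limsup_{\sigma\to\infty}V_\sigma\le(1+\delta^2)R_n^{\rm disc}.
\]
\end{proposition}

Thus Thm.~\ref{thm:main}(i) bounds the accumulated loss of every stochastic gradient algorithm on these objectives, in the limit of large $\sigma$. The proof is in App.~\ref{app:disc}.

\section{Related Work}
The closest earlier work is on adaptive stochastic approximation. Lai and Robbins~\cite{LR79} showed in one dimension that an unknown slope does not change the leading logarithmic term of the cost. Wei~\cite{Wei87} extended this to any fixed dimension. These results allow nonlinear fields and non-Gaussian noise. Our model is narrower, but we obtain the optimal cost jointly in the dimension, the horizon and the prior, including the regimes where the classical leading term is wrong.

The plug-in rule is the least squares certainty equivalence rule of Anderson and Taylor~\cite{AT}. Lai and Robbins~\cite{LR82} proved that its truncated discrete version can converge to the wrong point. The Bayesian problem has been studied by numerical dynamic programming in low dimension~\cite{Prescott,Wieland}. Bene\v s, Karatzas and Rishel~\cite{BKR} proved optimality of certainty equivalence in a different scalar problem, also within a weak formulation of controls.

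Raginsky and Rakhlin~\cite{RR} showed that an algorithm whose queries converge gains less and less information, and deduced lower bounds on its rate. Belomestny, Naumov and Samsonov~\cite{BNS} use the slow growth of information about curvature to prove lower bounds for inference from an SGD trajectory. Random matrices give lower bounds for linear systems with exact matrix-vector products~\cite{Simchowitz,DEM}; those bounds count queries. If only a final output is charged, averaging is asymptotically efficient without learning the Hessian~\cite{PJ}. Our lower bound concerns the points where the field is evaluated.

Several of our tools are known. Identity~\eqref{eq:split} is a form of Duncan's relation between information and filtering error~\cite{Duncan}. Integrating exponential supermartingales over a parameter is the method of mixtures~\cite{RS,PKL}. Formulas of the type in Lemma~\ref{lem:det} are familiar from the theory of characteristic polynomials of random matrices~\cite{EKS,FK}, and we include the short proofs. To our knowledge, the new steps are the identity $M_t=M_0+J_tI$ under plug-in control and the matching inequality of Prop.~\ref{prop:exact}.

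\section{Conclusion and Outlook}
In the linear Gaussian model, combining an optimal feedback law with regression along the trajectory cannot be improved at leading order when $L\gg\log(2d)$. In fixed dimension it cannot be improved by more than $o(1)$. The cost can nevertheless be far above the cost with known coefficients, and the function $\Phi$ gives the difference.

The proof uses the fact that the rows of the posterior are independent and share one covariance. This fails for a Gaussian prior on symmetric matrices, and we do not know the analogue of $\Phi$ at exponential horizons in that case. It would also be useful to know how much of the optimality survives a cap on the gain.

\appendix
\section{Regression identities}\label{app:reg}
For any policy, the innovation $B_t=Y_t-\int_0^tp_s\,ds$ is an $(\cF_t)$-Brownian motion. Indeed, it is a martingale when stopped at the first time that $\tr A_t$ reaches a given level, and its quadratic variation is $tI$. Condition (ii) of Def.~\ref{def:policy} extends to finite stopping times by optional stopping, because $\hT_t$ and $A_t$ are continuous.

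\begin{lemma}\label{lem:M}
For every policy, $M_t=\hT_tA_t\hT_t^\top$ satisfies
\[
M_t=M_0+J_tI+Q_t,\qquad Q_t=\int_0^tp_sp_s^\top ds+\int_0^t\big(p_s\,dB_s^\top+dB_s\,p_s^\top\big).
\]
For $|w|\le1$, the process $\exp(-w^\top Q_tw/2)$ is a supermartingale.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:reg} gives $d\hT=dB\,z^\top A^{-1}$. By It\^o's formula,
\[
dM=dB\,p^\top+p\,dB^\top+pp^\top dt+(z^\top A^{-1}z)\,I\,dt ,
\]
which is the first claim. Let $N_t=\int_0^t(w\cdot p_s)\,w\cdot dB_s$. Then
\[
\exp\big(-\tfrac12w^\top Q_tw\big)=\exp\big(-N_t-\tfrac12\langle N\rangle_t\big)\,
\exp\Big(-\tfrac12(1-|w|^2)\int_0^t(w\cdot p_s)^2ds\Big).
\]
The first factor is a positive local martingale, and the second is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:schur}
Let $A\succeq I$ have size $d+1$ and first column $q$. Let $C$ be the Schur complement of $A_{(00)}$, and let $m=\Theta q/\sqrt{A_{(00)}}$. Then $C\succeq I$, $\det A=A_{(00)}\det C$, and
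\begin{equation}\label{eq:schur}
\Theta A\Theta^\top=mm^\top+HCH^\top,\qquad
\Delta(A)=\frac{(\det H)^2}{A_{(00)}}\big(1+|C^{-1/2}H^{-1}m|^2\big)=(\det H)^2\beta^\top A^{-1}\beta .
\end{equation}
For every policy, $J_t\ge\log(1+t)$ and
\begin{equation}\label{eq:Dupper}
\Delta_T\le e^{-L}\Delta_0\Big[1+\|H^{-1}\|^2\Big(|c|^2+\int_0^T|F(X_t)|^2dt\Big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
The matrix $C^{-1}$ is a principal block of $A^{-1}\preceq I$, so $C\succeq I$. We have $A=qq^\top/A_{(00)}+\diag(0,C)$. This gives the first identity in~\eqref{eq:schur}, and the formula for a rank-one update of a determinant gives the second. The third follows from block inversion, since $H^{-1}m=\sqrt{A_{(00)}}\,(q'/A_{(00)}-b)$.

For $A=A_t$ we have $A_{(00)}=1+t$ and
\begin{equation}\label{eq:m}
m_t=\frac{1}{\sqrt{1+t}}\Big(c+\int_0^tF(X_s)\,ds\Big).
\end{equation}
The Cauchy--Schwarz inequality gives $|m_t|^2\le|c|^2+\int_0^t|F(X_s)|^2ds$. Finally $(\det H)^2\le\Delta_0$, by~\eqref{eq:schur} with $A=I$.
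\end{proof}

\section{Gaussian determinants}
Let $g(s)=\log\det(M_0+sI)-s$ and $\varphi(U)=\max_{s\ge U}g(s)$. The function $g$ is concave, with $g'(s)=\tr(M_0+sI)^{-1}-1$. Hence
\[
\Phi(U)=\varphi(0)-\varphi(U).
\]

\begin{lemma}\label{lem:det}
Let $N$ be a fixed $d\times(d+1)$ matrix, $M=NN^\top$ and $S=(N+G)(N+G)^\top$. Then
\begin{equation}\label{eq:moments}
\E(\det S)^{-1/2}=Z(M),\qquad\E\det S=\int_0^\infty se^{-s}\det(M+sI)\,ds .
\end{equation}
Moreover, for every $U\ge0$,
\begin{equation}\label{eq:mombounds}
e^{U/2}Z(M_0+UI)\le2d\,e^{-\varphi(U)/2},\qquad\int_0^\infty s\,e^{g(U+s)}ds\le10d^2e^{\varphi(U)} .
\end{equation}
\end{lemma}
\begin{proof}
Write $(\det S)^{-1/2}=(2\pi)^{-d/2}\int e^{-y^\top Sy/2}dy$. The vector $(N+G)^\top y$ has law $\mathcal N(N^\top y,|y|^2I_{d+1})$, so
\[
\E e^{-y^\top Sy/2}=(1+|y|^2)^{-(d+1)/2}\exp\Big(-\frac{y^\top My}{2(1+|y|^2)}\Big).
\]
The substitution $y=w/\sqrt{1-|w|^2}$ has Jacobian $(1-|w|^2)^{-(d+2)/2}$. This gives the first formula.

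For the second, orthogonal invariance lets us take $N=[\,0,\ \diag(\sqrt{\mu_i})\,]$. The determinant of $S$ is the squared norm of the exterior product of the rows of $N+G$. Expand this product according to the set $P$ of rows taken from $G$. Terms with different $P$ are orthogonal in $L^2$. If $|P|=k$, the term has mean square $\prod_{i\notin P}\mu_i$ times the expected Gram determinant of $k$ standard Gaussian vectors in $\R^{k+1}$. The latter is $(k+1)!=\int_0^\infty s^{k+1}e^{-s}ds$. Summing over $P$ gives the formula.

To bound $Z$, use polar coordinates. On each ray $e^{-w^\top Mw/2}$ is nonincreasing in $r=|w|$, and $(1-r^2)^{-1/2}$ is increasing. Under the probability density $d\,r^{d-1}$ on $[0,1]$, the second function has mean at most $d\pi/2\le2d$. Chebyshev's integral inequality now gives, for every $s\ge0$,
\[
Z(M)\le2d\,(2\pi)^{-d/2}\int_{|w|<1}e^{-w^\top Mw/2}dw\le2d\,e^{s/2}\det(M+sI)^{-1/2}.
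\]
In the last step we bounded the indicator of the ball by $e^{s(1-|w|^2)/2}$. Take $M=M_0+UI$ and minimize over $s$.

Finally, $g'\le-1/2$ on $[2d,\infty)$, so $g(U+s)\le\varphi(U)-(s-2d)_+/2$. The last integral in~\eqref{eq:mombounds} is therefore at most $(2d^2+4d+4)e^{\varphi(U)}$.
\end{proof}

\begin{lemma}\label{lem:prior}
For $0<\delta<1$, each of the following fails with probability at most $\delta$:
\[
\Delta_0\ge\frac{\delta^2e^{\varphi(0)}}{4d^2},\qquad
\Delta_0\le\frac{10d^2e^{\varphi(0)}}{\delta},\qquad
\|H^{-1}\|^2\le\frac{d^3}{\delta^2}.
\]
With probability at least $1-3\delta$ we have $(\det H)^2\ge\delta^5e^{\varphi(0)}/(8d^6)$. In particular, $\log|\det H|$ is integrable.
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:det} with $U=0$ and Markov's inequality. The $i$th column of $H^{-1}$ has norm $1/\rho_i$, where $\rho_i$ is the distance from the $i$th row of $H$ to the span of the others. Given those rows, $\rho_i$ is the absolute value of a normal variable of variance $1$. Hence $\Prob(\rho_i\le\delta/d)\le\delta/d$, and a union bound gives the third claim.

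By~\eqref{eq:schur}, $\Delta_0=(\det H)^2(1+|H^{-1}c|^2)$. The lower bound on $(\det H)^2$ follows from the first and third claims and from $\Prob(|c|^2>d/\delta)\le\delta$. Together with $(\det H)^2\le\Delta_0$, this gives exponential tails for $\log|\det H|$ on both sides.
\end{proof}

The next lemma turns a bound on $\Delta$ into a bound on the elapsed time. Put $L'=L+8\log(5d)$, and note that $12\le L'$ and $L'+6\le L+\Lambda$.

\begin{lemma}\label{lem:clock}
Let $y\ge L'$. If a random matrix $A\succeq I$ satisfies $\E\Delta(A)\le10d^2e^{\varphi(0)-y}$, then
\[
\Prob\big(A_{(00)}<1+T\big)\le e^{-(y-L')/6}.
\]
\end{lemma}
\begin{proof}
Let $4\delta=e^{-(y-L')/6}$. By~\eqref{eq:schur}, Lemma~\ref{lem:prior} and Markov's inequality, with probability at least $1-4\delta$,
\[
A_{(00)}\ge\frac{(\det H)^2}{\Delta(A)}\ge\frac{\delta^6e^y}{80d^8}=\frac{5^8}{80\cdot4^6}\,e^L>1+T.\qedhere
\]
\end{proof}

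\section{Proof of Thm.~\ref{thm:main}}\label{app:main}
We first prove the exact inequality. We then derive the lower bound, and finally construct the plug-in policy.

\subsection*{Proof of Proposition~\ref{prop:exact}}
The stopping time is bounded, because $J_t\ge\log(1+t)$. Given $\cF_\tau$, the matrix $\Theta A_\tau^{1/2}$ has the law of $N+G$ with $NN^\top=M_\tau$. By Lemmas~\ref{lem:M} and~\ref{lem:det},
\[
\E\Delta_\tau^{-1/2}=\E\big[e^{J_\tau/2}Z(M_\tau)\big]
=(2\pi)^{-d/2}\int_{|w|<1}\frac{e^{-w^\top M_0w/2}}{\sqrt{1-|w|^2}}\;
\E\Big[e^{(1-|w|^2)J_\tau/2}\,e^{-w^\top Q_\tau w/2}\Big]dw .
\]
Since $J_\tau\le U$, optional stopping bounds the inner expectation by $e^{(1-|w|^2)U/2}$. The resulting integral is $e^{U/2}Z(M_0+UI)$. If $p=0$ almost everywhere and $J_\tau=U$, then $Q_\tau=0$ and equality holds.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(i)}
Let $r=R_T/d$. If $r\ge2(d+L)$, then $\Phi(r)\ge L$. So assume that $r<2(d+L)$, and set
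\[
U=r+1,\qquad\delta=\frac1{5(1+r)},\qquad\tau=T\wedge\inf\{t:J_t>U\}.
\]
By~\eqref{eq:split}, $\E J_T\le r$. Hence $J_T\le U$ with probability at least $5\delta$, and on this event $\tau=T$. Each of the following four bounds fails with probability at most $\delta$:
\[
\Delta_\tau\ge\frac{\delta^2e^{\varphi(U)}}{4d^2},\quad
\Delta_0\le\frac{10d^2e^{\varphi(0)}}\delta,\quad
\|H^{-1}\|^2\le\frac{d^3}{\delta^2},\quad
|c|^2+\int_0^T|F(X_t)|^2dt\le\frac{d(1+r)}\delta .
\]
The first comes from Prop.~\ref{prop:exact}, \eqref{eq:mombounds} and Markov's inequality. The next two are in Lemma~\ref{lem:prior}, and the last is Markov's inequality. So there is an outcome on which all four hold and $\tau=T$. On it,~\eqref{eq:Dupper} gives
\[
\frac{\delta^2e^{\varphi(U)}}{4d^2}\le e^{-L}\cdot\frac{10d^2e^{\varphi(0)}}{\delta}\cdot\frac{2d^4(1+r)}{\delta^3}.
\]
That is, $\Phi(U)\ge L-\log\big(80\cdot5^6d^8(1+r)^7\big)$. Since $\Phi$ is $1$-Lipschitz and $80\cdot5^6e<7^8$, we get
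\[
\Phi(r)\ge L-8\log\big(7d(1+r)\big).
\]
Finally $1+r\le3(d+L)$, so $7d(1+r)\le25(d+L)^2$.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}
We build the policy with $J$ as its clock, and then change time.

\paragraph{Step 1: the process in the new clock.}
Suppose that $\hT$ has rank $d$ and $A\succ0$. Let $\zeta(\hT,A)$ be the vector of signed maximal minors of $\hT$, scaled by a positive factor so that $\zeta^\top A^{-1}\zeta=1$. It is a smooth function, $\hT\zeta=0$, and $\zeta_{(0)}=0$ exactly when $\det\hH=0$. With a Brownian motion $\widetilde W$ independent of $\Theta$, solve
\[
d\widetilde Y=\Theta\zeta\,ds+d\widetilde W,\qquad d\hT=d\widetilde Y\,\zeta^\top A^{-1},\qquad dA=\zeta\zeta^\top ds,
\]
starting from $\widetilde Y=0$, $\hT=[\,0,\ D\,]$ and $A=I$. It\^o's formula gives
\[
\log\det A_s=s,\qquad d(\hT A)=d\widetilde Y\,\zeta^\top,\qquad\hT_sA_s\hT_s^\top=M_0+sI .
\]
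Thus $I\preceq A_s\preceq e^sI$ and $e^{-s}M_0\preceq\hT_s\hT_s^\top\preceq M_0+sI$. On bounded intervals the pair $(\hT,A)$ stays in a compact set on which $\zeta$ is smooth. So the solution exists for all $s$ and is adapted to the filtration $(\mathcal G_s)$ of $\widetilde Y$.

Since $|\zeta_s|^2\le e^s$, Girsanov's theorem applies. The likelihood of $\Theta$ is $\exp(\int\Theta\zeta\cdot d\widetilde Y-\frac12\int|\Theta\zeta|^2ds)$. Hence, given $\mathcal G_s$, the matrix $\Theta$ has the law of $\hT_s+GA_s^{-1/2}$.

\paragraph{Step 2: the elapsed time.}
Put $t(s)=\int_0^s\zeta_{(0)}^2=(A_s)_{(00)}-1$. By Lemma~\ref{lem:det}, $\E\Delta(A_s)\le10d^2e^{\varphi(0)-\Phi(s)}$. Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:tail}
\Prob\big(t(s)<T\big)\le e^{-(\Phi(s)-L')/6}\qquad\text{when }\Phi(s)\ge L'.
\end{equation}
As $T$ is arbitrary, $t(\infty)=\infty$ almost surely.

Next we show that $\zeta_{(0)}\ne0$ for almost every $s$. The quadratic variation of $\det\hH_s$ has density $|\adj(\hH)^\top(A^{-1}\zeta)'|^2$. When $\det\hH=0$, the matrix $\hH$ has rank $d-1$ and its kernel is spanned by $\zeta'$. So $\adj\hH=\zeta'v^\top$ with $v\ne0$. At such times $(A^{-1}\zeta)'\cdot\zeta'=\zeta^\top A^{-1}\zeta=1$, and the density equals $|v|^2>0$. By the occupation time formula, the quadratic variation gives no mass to $\{s:\det\hH_s=0\}$. This set therefore has Lebesgue measure zero.

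\paragraph{Step 3: the time change.}
By Step 2, $t(\cdot)$ has a continuous inverse $s(\cdot)$ on $[0,\infty)$. Define $\cF_t=\mathcal G_{s(t)}$ and
\[
X_t=\frac{\zeta'}{\zeta_{(0)}}\Big|_{s(t)},\qquad
Y_t=\int_0^{s(t)}\zeta_{(0)}\,d\widetilde Y,\qquad
W_t=\int_0^{s(t)}\zeta_{(0)}\,d\widetilde W,
\]
with $X_t=0$ when $\zeta_{(0)}=0$. By L\'evy's criterion $W$ is a Brownian motion, and~\eqref{eq:obs} holds. Also
\[
\int_0^tzz^\top dt=\int_0^{s(t)}\zeta\zeta^\top ds,\qquad\int_0^tdY\,z^\top=\int_0^{s(t)}d\widetilde Y\,\zeta^\top .
\]
So the regression~\eqref{eq:reg} at time $t$ is the pair from Step 1 at the stopping time $s(t)$. We have obtained a plug-in policy with $J_t=s(t)$.

\paragraph{Step 4: the cost.}
The events $\{J_T>s\}$ and $\{t(s)<T\}$ coincide. Integrating~\eqref{eq:tail} gives $\E\Phi(J_T)\le L'+6$. By~\eqref{eq:split} and Jensen's inequality,
\[
\Phi(\Rpl_T/d)=\Phi(\E J_T)\le L'+6\le L+\Lambda .
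\]
To deduce~\eqref{eq:ratio}, use convexity and $\Phi(0)=0$. They give $\Phi(yU^*)\le yL$ for $0\le y\le1$ and $\Phi(yU^*)\ge yL$ for $y\ge1$.\qed

\section{Proof of Thm.~\ref{thm:fixed}}\label{app:fixed}
Here all constants depend only on $d$ and $D$. Let $S_T=\Theta A_T\Theta^\top$, and let $C_T,m_T$ be as in Lemma~\ref{lem:schur}. That lemma gives $J_T=L+\log\det C_T$, and hence
\begin{equation}\label{eq:EJ}
\E J_T=L-\lambda+\E\log\det(HC_TH^\top),\qquad HC_TH^\top=S_T-m_Tm_T^\top .
\end{equation}

For the plug-in policy, Thm.~\ref{thm:main} gives $\Rpl_T\sim dL$. Also $\E\tr S_T=\E|\Theta|^2+\Rpl_T$. By concavity,
\[
\E\log\det(HC_TH^\top)\le d\log\frac{\E\tr S_T}{d}=d\log L+o(1).
\]
Therefore $\Rpl_T\le d(L+d\log L-\lambda)+o(1)$.

Now take any policy with $K_T\le\sqrt L$. Let $P_T=\int_0^T(p\,dB^\top+dB\,p^\top)$. By Lemma~\ref{lem:M} and $J_T\ge L$, we have $M_T\succeq LI+P_T$. The It\^o isometry gives $\E|P_T|^2\le4dK_T$. By~\eqref{eq:m},
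\[
m_T=\frac{c+B_T-W_T+\int_0^Tp_t\,dt}{\sqrt{1+T}},\qquad\text{so}\qquad\E|m_T|^2\le4(3d+K_T).
\]
The matrix $G=(\Theta-\hT_T)A_T^{1/2}$ is standard Gaussian. By Markov's inequality, outside an event $\mathcal B$ of probability $O(L^{-1/4})$,
\[
\|P_T\|\le L^{3/4},\qquad|m_T|^2\le L^{3/4},\qquad\|G\|\le L^{1/4}.
\]
Outside $\mathcal B$, the $d$th singular value of $\Theta A_T^{1/2}$ is at least $\sqrt{L-L^{3/4}}-L^{1/4}$. It follows that $HC_TH^\top\succeq(L-O(L^{3/4}))I$. On $\mathcal B$ we use $\log\det(HC_TH^\top)\ge2\log|\det H|$. This variable is integrable and its law does not depend on the policy, so its integral over $\mathcal B$ tends to zero uniformly. Since also $\Prob(\mathcal B)\log L\to0$, we obtain
\[
\E\log\det(HC_TH^\top)\ge d\log L-o(1).
\]
By~\eqref{eq:split} and~\eqref{eq:EJ}, $R_T\ge d(L+d\log L-\lambda)+K_T-o(1)$, uniformly over these policies. The plug-in policy is one of them. This proves its expansion, and it proves the second claim when $K_T\le\sqrt L$.

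If $K_T>\sqrt L$, then $J_T\ge L$ gives
\[
R_T\ge dL+K_T\ge\Rpl_T+K_T-O(\log L)\ge\Rpl_T+\Big(1-O\Big(\frac{\log L}{\sqrt L}\Big)\Big)K_T .
\]
This completes the proof.\qed

\section{Proofs for discrete algorithms}\label{app:disc}
\subsection*{Proof of Theorem~\ref{thm:disc}}
Consider one round. Since $|\alpha|=1$ and $h\sum_i\alpha_i=\zeta_{(0)}$, we have $y=\Theta\zeta+\xi$ with a fresh standard normal vector $\xi$. The round takes time $kh^2\ge\zeta_{(0)}^2$ and costs
\begin{equation}\label{eq:round}
h^2\sum_i|F(x_i)|^2=|\Theta\zeta|^2+(kh^2-\zeta_{(0)}^2)|c|^2\le|\Theta\zeta|^2+2h^2|c|^2 .
\end{equation}
Let $(\hT_j,A_j)$ be the state after $j$ rounds. Because $\hT\zeta=0$, the update is Bayes' formula for the observation $y$. So, given the first $j$ values of $y$, the matrix $\Theta$ has the law of $\hT_j+GA_j^{-1/2}$. Given the same values, the next $y$ has law $\mathcal N(0,(1+h)I)$ and the next $|\Theta\zeta|^2$ has mean $dh$. Direct multiplication gives
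\[
\det A_j=(1+h)^j,\qquad M_{j+1}=M_j+\frac h{1+h}\,yy^\top,\qquad\text{where }M_j=\hT_jA_j\hT_j^\top .
\]
Thus $M_j=M_0+h\sum_{i\le j}\gamma_i\gamma_i^\top$ with independent standard normal vectors $\gamma_i$. For $P\succ0$ we have $\E\det(P+h\gamma\gamma^\top)=(1+h\tr P^{-1})\det P$. Therefore, for $s\ge0$,
\[
\E\det(M_j+sI)=(1+h\partial_s)^j\det(M_0+sI)\le\det\big(M_0+(s+jh)I\big).
\]
The inequality holds because $\binom ji\le j^i/i!$ and all derivatives of the polynomial are nonnegative. By Lemma~\ref{lem:det} and $\log(1+h)\ge h-h^2/2$,
\[
\E\Delta(A_j)\le10d^2\exp\big(\varphi(0)-\Phi(jh)+jh^2/2\big).
\]

Put $\bar U=U^*L'/(L-h(d+L))$, so that $\bar U\ge\max(U^*,12)$. For $U\ge U^*$, convexity and $U^*\le2(d+L)$ give
\[
\Phi(U)-\frac{hU}2\ge\frac U{U^*}\Big(L-\frac{hU^*}2\Big)\ge\frac{UL'}{\bar U}.
\]
Let the rounds continue indefinitely, and let $\nu$ be the first $j$ with $(A_j)_{(00)}\ge1+T$. The first $\nu$ rounds contain at least $n$ evaluations. By Lemma~\ref{lem:clock},
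\[
\Prob(\nu>j)\le\exp\Big(-\frac{L'}6\Big(\frac{jh}{\bar U}-1\Big)\Big)\qquad\text{for }jh\ge\bar U .
\]
So $(\nu-1)h$ is stochastically dominated by $\bar U(1+6\mathcal E/L')$, where $\mathcal E$ is exponential with mean $1$. Since $h<1$ and $L'\ge12$,
\[
h\,\E\nu\le h+\bar U(1+6/L'),\qquad h\,(\E\nu^2)^{1/2}\le2\bar U .
\]
Whether a round is among the first $\nu$ is known before it starts. We sum~\eqref{eq:round} and use $\E|c|^4\le3d^2$ to get
\[
R_T\le dh\,\E\nu+2h^2(\E|c|^4)^{1/2}(\E\nu^2)^{1/2}\le d\,\bar U\,(1+6/L'+8h).
\]
Since $L'+6\le L+\Lambda$, this gives the stated bound. The last claim follows from it and from~\eqref{eq:ratio}.\qed

\subsection*{Proof of Proposition~\ref{prop:embed}}
The $y$-component of a noisy gradient is $y+\delta(F(x)+\xi)$, which is equivalent to one evaluation of $F$. Running an algorithm for $F$ with $y=0$ gives $V_\sigma\le(1+\delta^2)R_n^{\rm disc}$.

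Conversely, take an algorithm for $f$ with cost $V\le(1+\delta^2)R_n^{\rm disc}+1$. We modify it twice. First, as soon as it proposes a point outside the ball of radius $\rho$, we replace that query and all later ones by the origin. By Markov's inequality this happens with probability at most
\[
\Prob\Big(\inf_{|(x,y)|>\rho}2f(x,y)\le\sqrt\rho\Big)+\frac V{\sqrt\rho}.
\]
Since $f$ is almost surely strongly convex, this tends to zero as $\rho\to\infty$, uniformly in $\sigma$ and in the algorithm. As $|F|^2\le2f$ and $|F(0)|^2$ is integrable, the modified algorithm has $\E\sum_k|F(x_k)|^2\le V+\omega(\rho)$, where $\omega(\rho)\to0$.

Second, we replace the $x$-component of every reply by independent $\mathcal N(0,\sigma^2I)$ noise. Given $(c,H)$, this changes the law of the queries by at most $n\sup|\nabla_xf|/\sigma$ in total variation, and the cost is at most $n\sup|F|^2$. Both suprema are over the ball and are bounded by polynomials in $|c|$ and $|H|$. So the expected cost changes by at most $C_\rho/\sigma$, where $C_\rho$ depends neither on $\sigma$ nor on the algorithm.

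The result is a randomized algorithm that uses only evaluations of $F$. Hence $R_n^{\rm disc}\le V_\sigma+\omega(\rho)+C_\rho/\sigma$. Let $\sigma\to\infty$ and then $\rho\to\infty$.\qed

\end{document}
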